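# Balanced Spectral-Pruning: Why greedy node selection needs both the input and the output

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-Pruning compresses a layer by greedily selecting nodes. Its objective mixes an "input aware" loss and an "output aware" loss with weights $\theta$ and $1-\theta$. Only the second loss is seen by the next layer, yet an intermediate $\theta$ is reported to work best. We ask what the mixture contributes. For every $\theta$ and every degree of freedom function, we determine, up to universal constants, how many nodes the greedy method needs in the worst case. If the covariance eigenvalues decay as $j^{-a}$, the worst-case output loss of $k$ nodes has order $k^{-1}$ at $\theta=0$ and $k^{1/2-a}$ at $\theta=1$. The optimal order $k^{-a}$ is attained exactly when $\theta\asymp1/k$. We also give a tuning-free rule for $\theta$ whose guarantee is, up to a constant, at least as good as that of every fixed $\theta$.

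## 1 Introduction

Node pruning keeps a few nodes of a layer and refits the weights of the next one. A natural criterion is the error in the signal sent to the next layer [9, 12]. Suzuki et al. [15] call this criterion *output aware*. Their Spectral-Pruning adds an *input aware* criterion, the error in reconstructing all nodes of the layer, and minimizes a convex combination of the two. In their experiments the combination outperforms both of its ingredients.

Their theory does not account for this. It bounds the error by the *degree of freedom* of the layer, but it concerns exact minimizers of the objective. For an exact minimizer, mixing in a second loss can never reduce the output loss. The practical algorithm, however, is greedy. This suggests a question:

> Can greedy selection reach a smaller output loss by optimizing a different objective, and if so, how should the input be weighted?

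We show that it can, by a factor polynomial in the number of nodes. The progress guaranteed on the output loss is inversely proportional to the current input loss. A method that ignores the input may therefore stall, while one that ignores the output may spend its nodes on irrelevant directions. The paper makes three contributions.

- We find the worst-case number of greedy steps for every mixing weight and every degree of freedom function (Theorems 1 and 2).
- We give a tuning-free rule that matches the best mixing weight, and a guarantee for the entire compressed network (Theorem 3 and Corollary 1).
- Under polynomial eigenvalue decay, we obtain the exact order of the loss as a function of $\theta$, with lower bounds attained by ReLU layers (Theorem 4).

## 2 Node selection problem and its algorithms

### 2.1 Input loss and output loss

Let $\phi(x)\in\mathbb R^m$ be the nodes of a layer. Let $\Sigma=\hat{\mathrm E}[\phi\phi^\top]\ne0$ be their non-centered empirical covariance, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $Z$ be the outgoing weight matrix, scaled so that $\|Z\|_F\le1$. We call $(\Sigma,Z)$ a *layer*.

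For $J\subset F=\{1,\dots,m\}$, the least squares reconstruction of $\phi$ from $\phi_J$ is $U_J\phi_J$, where $U_J=\Sigma_{F,J}\Sigma_{J,J}^{+}$. Its residual has covariance
$$R_J=\Sigma-\Sigma_{F,J}\Sigma_{J,J}^{+}\Sigma_{J,F},\qquad 0\preceq R_J\preceq\Sigma .$$
The input loss, the output loss and their mixture are
$$A(J)=\operatorname{Tr}R_J,\qquad B(J)=\operatorname{Tr}[ZR_JZ^\top],\qquad L_\theta=\theta A+(1-\theta)B .$$
All three are nonincreasing in $J$. The mixture $L_\theta$ is the objective used in the experiments of [15, Section 2.3].

The scaling of $Z$ only reparametrizes $\theta$. A weight $\theta'$ used with an unscaled matrix $Z'$ corresponds to $\theta=\theta'/(\theta'+(1-\theta')\|Z'\|_F^2)$ for $Z=Z'/\|Z'\|_F$.

### 2.2 Algorithm description

**Fixed weight.** The *$\theta$-greedy method* starts from $J_0=\emptyset$. It obtains $J_{k+1}$ from $J_k$ by adding a node that decreases $L_\theta$ the most, with ties broken arbitrarily. We call this decrease the *gain* of the node. Once $R_{J_k}=0$, the set stays fixed. We write
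$$k_\theta(\delta)=\min\{k: B(J_k)\le\delta\}.$$

**Balanced weight.** Let $\Delta_jA$ and $\Delta_jB$ be the decreases caused by adding node $j$. While $B(J_k)>0$, the *balanced method* adds a node that maximizes
$$\frac{\Delta_jA}{A(J_k)}+\frac{\Delta_jB}{B(J_k)}. \tag{1}$$
This is a $\theta$-greedy step with $\theta=B(J_k)/(A(J_k)+B(J_k))$. It has the same cost and needs no eigenvalues. Its number of steps $k_{\rm bal}(\delta)$ is defined in the same way.

## 3 Compression accuracy analysis

The degree of freedom of the layer is $N(t)=\sum_j\mu_j/(\mu_j+t)$. Put $T=\operatorname{Tr}\Sigma$. We will often use that
$$N(t)\text{ is nonincreasing},\qquad tN(t)\text{ is nondecreasing},\qquad \frac{T}{T+t}\le N(t)\le\frac Tt. \tag{2}$$

### 3.1 Analysis for a fixed weight

For $\theta\in(0,1]$ and $\lambda>0$, define
$$D_\theta(\lambda)=\lambda\sqrt{\theta N(\lambda)},\qquad 
K_\theta(\lambda)=\int_\lambda^\infty\Big(N(t)+\sqrt{N(t)/\theta}\Big)\frac{dt}{t}.$$
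By (2), $D_\theta$ is an increasing bijection of $(0,\infty)$. Thus each target loss $\delta$ corresponds to exactly one $\lambda$.

**Theorem 1** (Upper bound). *For every layer, every $\theta\in(0,1]$ and $\delta=D_\theta(\lambda)$,*
$$k_\theta(\delta)\le12K_\theta(\lambda).$$

See Appendix A for the proof. As $\theta\to0$ with $\delta$ fixed, $K_\theta(\lambda)\to2T/\delta$, which recovers the classical rate of forward regression [3].

**Theorem 2** (Matching lower bound). *There is a universal constant $C\ge1$ with the following property. Let $N$ be the degree of freedom of any $\Sigma\neq0$. Let $\theta\in(0,1]$, $\delta=D_\theta(\lambda)\le\operatorname{Tr}\Sigma$ and $t_0>0$. Then there is a layer with a single output whose degree of freedom satisfies $N'(t)\le CN(t)$ for all $t\ge t_0$, and on which*
$$k_\theta(\delta)>K_\theta(\lambda).$$

See Appendix B for the proof. To compare the two theorems, take $t_0\le\lambda/C$ and any layer with $N'\le CN$ on $[t_0,\infty)$. By (2), its functions satisfy $D'_\theta(\lambda/C)\le D_\theta(\lambda)$ and $K'_\theta(\lambda/C)\le C^2K_\theta(\lambda)$. Hence the worst case of $k_\theta(\delta)$ over these layers lies between $K_\theta(\lambda)$ and $12C^2K_\theta(\lambda)$.

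The formula exhibits a trade-off. A large $\theta$ forces a small $\lambda$, so the input must be resolved more finely than the output requires. A small $\theta$ inflates the term $\sqrt{N/\theta}$. The two terms of the integrand agree when $\theta$ is the reciprocal of the degree of freedom.

### 3.2 Analysis for the balanced weight

Let
$$\Gamma(\delta)=\int_\delta^\infty N(t)\,\frac{dt}t=\log\det(I+\Sigma/\delta).$$
This is twice the Gaussian information gain [14]. It is at most $N(\delta)(1+\log(1+\mu_1/\delta))$.

**Theorem 3** (Tuning-free selection). *For every layer and every $\delta>0$,*
$$k_{\rm bal}(\delta)\le24\,\Gamma(\delta).$$
*Moreover, $\Gamma(\delta)\le K_\theta(\lambda)$ whenever $\theta\in(0,1]$ and $\delta=D_\theta(\lambda)$.*

The proof is in Appendix A. A single ordering of the nodes therefore matches, at every accuracy, the worst-case guarantee of the best weight for that accuracy.

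The bound extends to a network $\hat f=W^{(L)}\phi_L+b^{(L)}$, where $\phi_1=x$ and $\phi_{\ell+1}=\eta(W^{(\ell)}\phi_\ell+b^{(\ell)})$. Assume that $\eta$ is 1-Lipschitz, and that $\|W^{(\ell)}\|_{\rm op}\le1$ and $\|W^{(\ell)}\|_F\le R_F$ for $\ell\ge2$.

Start from $\tilde\phi_2=\phi_2$. For $\ell=2,\dots,L$, run the balanced method on $\tilde\phi_\ell$ with $Z=W^{(\ell)}/R_F$ until $B\le\delta$, and call the selected set $J^{(\ell)}$. Form the signal
$$W^{(\ell)}U_{J^{(\ell)}}\tilde\phi_{\ell,J^{(\ell)}}+b^{(\ell)}.$$
For $\ell<L$, apply $\eta$ to it to obtain $\tilde\phi_{\ell+1}$. For $\ell=L$, it is the compressed network $f^\sharp$. Only the selected nodes are needed to evaluate $f^\sharp$.

**Corollary 1** (Entire network). *Let $\Gamma_\ell$ be the function $\Gamma$ of the original layer $\phi_\ell$, and let $\|\cdot\|_n$ be the empirical $L_2$-norm. Then*
$$\|\hat f-f^\sharp\|_n\le(L-1)R_F\sqrt\delta,\qquad |J^{(\ell)}|\le48\big(\Gamma_\ell(\delta)+(\ell-2)^2R_F^2\big).$$

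### 3.3 Polynomially decaying eigenvalues

Fix $a>1$. Let $\mathcal C_a$ be the set of layers, of any width, with $\mu_j\le j^{-a}$ for all $j$. Let $E_k(\theta)$ be the supremum of $B(J_k)$ over $\mathcal C_a$ for the $\theta$-greedy method. The constants in $\asymp$ and $\lesssim$ depend only on $a$.

**Theorem 4** (Loss as a function of the weight). *For all $k\ge1$ and $\theta\in[0,1]$,*
$$E_k(\theta)\asymp
\begin{cases}
k^{-1}, & 0\le\theta\le k^{-2},\\
k^{-a}(\theta k)^{1-a}, & k^{-2}\le\theta\le k^{-1},\\
k^{-a}(\theta k)^{1/2}, & k^{-1}\le\theta\le1.
\end{cases}$$
*The lower bounds are attained by ReLU layers. The balanced method satisfies $B(J_k)\lesssim k^{-a}$ on $\mathcal C_a$, and no method that selects $k$ nodes has a better worst-case order.*

Corollary 1 and Theorem 4 are proved in Appendix C. The output aware method alone gains nothing from eigenvalue decay, and the input aware method alone loses a factor $\sqrt k$.

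For an unscaled matrix $Z'$, the optimum is $\theta'/(1-\theta')\asymp\|Z'\|_F^2/k$. Suppose the rows of $Z'$ have norm of order one, adjacent widths are comparable, and a fixed fraction of the nodes is kept. Then this ratio has order one. This is consistent with the interior optimum in [15, Figure 3], although a worst-case analysis does not predict its numerical value.

## 4 Relation to existing work

The losses, their mixture and the greedy procedure come from Suzuki et al. [15]. Their guarantee, based on Bach [2], applies to an exact minimizer of a regularized operator norm objective with $O(N\log N)$ nodes. They motivate the greedy procedure by submodularity, but that property fails in general. For $\Sigma=I_2$, the first node decreases $\|R_J\|_{\rm op}$ by $0$ and the second decreases it by $1$.

The case $\theta=0$ is forward regression, whose $1/k$ bound is classical [3]. Analyses through weak submodularity [7, 9], and the bounds for generalized column subset selection in [1], depend on the conditioning of subsets of nodes. They give no rate in terms of the degree of freedom.

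The case $\theta=1$ is greedy Nyström approximation [10], whose trace error is analyzed in [11]. Its choices do not depend on $Z$. Theorem 4 therefore also determines its worst-case *spectral norm* error on $\mathcal C_a$, which has order $k^{1/2-a}$.

The order $k^{-a}$ itself can be reached by other algorithms, such as volume sampling [4] and deterministic spectral sparsification [6]. The orthogonal greedy algorithm, which uses a different selection rule, has fast rates under entropy conditions [13]. Recent methods [16, 17] also combine input and output statistics, but remove directions after a change of basis. To our knowledge, the dependence of greedy selection on the mixture has not been analyzed before.

Two of our ingredients have earlier sources. Averaging the gains with weights $R_{jj}$ is the calculation behind adaptive sampling [8] and randomly pivoted Cholesky [5]. The use of noisy copies of the target in Section 5.1 follows the idea of the tight example in [1].

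## 5 Explicit examples

We compute the greedy path on two layers. Each node will be a nonnegative combination of orthonormal functions. Such a layer is realized exactly by ReLU. Indeed, if $x$ is uniform on the $d$ coordinate vectors scaled by $\sqrt d$, its coordinates are orthonormal and nonnegative, and $\eta(w^\top x)=w^\top x$ for $w\ge0$.

Both examples have $Z=z^\top$ with $\|z\|=1$. Put $M=\theta I+(1-\theta)zz^\top$ and $R=R_J$. If $R_{jj}>0$, then
$$R_{J\cup\{j\}}=R-\frac{R_{\cdot j}R_{j\cdot}}{R_{jj}},\qquad\text{so node $j$ has gain }\ \frac{(RMR)_{jj}}{R_{jj}}. \tag{3}$$

### 5.1 Too little weight on the input

Let $0\le\theta\le1/(16k)$, and set
$$q=\max\{1,\lceil16\theta k^2\rceil\}\le k,\qquad p=4q+1,\qquad \mu=p^{-a}/2.$$
Take orthonormal functions $e_1,\dots,e_p,\xi_1,\dots,\xi_k$, and put $u=p^{-1/2}\sum_ie_i$. The layer has two kinds of nodes:

- $p$ *main* nodes $\sqrt\mu\,e_i$, each with outgoing weight $p^{-1/2}$;
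- $k$ *decoys* $\varepsilon(u+\sqrt q\,\xi_s)$, each with outgoing weight $0$.

The output is $\sqrt\mu\,u$. For small $\varepsilon>0$, the layer belongs to $\mathcal C_a$. The decoys' own residuals contribute $O(\varepsilon^2)$ to any gain, so we may omit them when checking strict inequalities.

Suppose that exactly $s<k$ decoys and no main nodes have been selected. The squared distance from $u$ to their span is $v=q/(q+s)>q/(2k)$. The main block of $R$ is $\mu(I-zz^\top+vzz^\top)$. Another decoy has gain
$$\mu\Big(\frac q{q+s}-\frac q{q+s+1}\Big)=\frac{\mu v^2}{q+v}\ge\frac{\mu v^2}{2q}.$$
By (3), a main node has gain
$$\mu\,\frac{\theta(1-1/p)+v^2/p}{1-1/p+v/p}\le\mu\Big(\theta+\frac{v^2}{4q}\Big).$$
Since $v^2/(4q)>q/(16k^2)\ge\theta$, the decoy wins. Thus the first $k$ steps select only decoys, and
$$B(J_k)=\frac{\mu q}{q+k}\gtrsim\frac{q^{1-a}}k. \tag{4}$$
For $\theta=0$, five nodes reproduce the output exactly, while the greedy method has loss of order $1/k$.

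**The operator norm objective.** Take $q=1$, and apply greedy selection to $\theta\|R_J\|_{\rm op}+(1-\theta)\|ZR_JZ^\top\|_{\rm op}$. This is the original objective [15, Eq. (3)] without regularization.

Along the path above, the main block has the eigenvalue $\mu$ with multiplicity at least four. Hence $\|R\|_{\rm op}$ lies in $[\mu,\mu+O(\varepsilon^2)]$ both before and after adding any one node. For every $\theta<1$ and small $\varepsilon$, the output term therefore decides each step, and the loss has order $1/k$. The trace was introduced in [15] as a computational shortcut, but the benefit of mixing depends on it.

### 5.2 Too much weight on the input

Let $\theta\ge1/k$, $\kappa=\sqrt{\theta k}$ and $\mu=(2k)^{-a}/3$. Take orthonormal functions $e_1,\dots,e_k,\xi_0,\dots,\xi_k$. The layer has

- $k$ main nodes $\sqrt\mu\,\big(e_i+\sqrt{(\kappa-1)/k}\;\xi_0\big)$, each with outgoing weight $k^{-1/2}$;
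- $k$ decoys $\sqrt{3\mu}\,\xi_s$ for $1\le s\le k$, each with outgoing weight $0$.

The covariance has diagonal blocks $\mu(I+(\kappa-1)zz^\top)$ and $3\mu I$. One eigenvalue is $\kappa\mu\le1$, and the other $2k-1$ are at most $(2k)^{-a}$. So the layer belongs to $\mathcal C_a$.

An unselected decoy has gain $3\theta\mu$. As long as no main node has been selected, a main node has gain
$$\mu\,\frac{\theta(1-1/k)+\kappa^2/k}{1+(\kappa-1)/k}\le2\theta\mu .$$
The first $k$ steps again select only decoys, and
$$B(J_k)=\kappa\mu\gtrsim k^{-a}(\theta k)^{1/2}. \tag{5}$$

**Both failures in one layer.** Take the direct sum of the first example for $\theta=0$ and the second for $\theta=1$. Scale $\Sigma$ by $2^{-a}$ and $z$ by $2^{-1/2}$, so that the layer lies in $\mathcal C_a$. Steps in one block do not affect the other. On this layer the output aware method has loss $\gtrsim k^{-1}$, the input aware method has loss $\gtrsim k^{1/2-a}$, and the balanced method has loss $\lesssim k^{-a}$.

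## 6 Conclusion

We determined the worst-case behavior of greedy Spectral-Pruning for every mixing weight. Neither loss alone lets the greedy method attain the optimal rate under polynomial eigenvalue decay. Their mixture does, and rule (1) sets its weight automatically. The results concern the empirical reconstruction loss before fine tuning. We ran no experiments, and the size of the effect on typical trained networks remains to be measured.

## A Proofs of Theorems 1 and 3

### A.1 Preparation of a lemma

**Lemma 1.** *Let $R=R_J\ne0$, $A=A(J)$, $B=B(J)$, $Q=\operatorname{Tr}R^2$ and $\pi_j=R_{jj}/A$. Then*
$$\sum_j\pi_j\Delta_jA=\frac QA,\qquad\sum_j\pi_j\Delta_jB\ge\frac{B^2}A,\qquad Q\ge B^2, \tag{6}$$
*and, for every $t>0$,*
$$A^2\le N(t)\,(Q+tA). \tag{7}$$

*Proof.* By (3), $R_{jj}\Delta_jA=\|R_{\cdot j}\|^2$ and $R_{jj}\Delta_jB=\|ZR_{\cdot j}\|^2$. These identities also hold when $R_{jj}=0$, because that column vanishes. Their sums over $j$ are $Q$ and $\|ZR\|_F^2$. Since $\|Z\|_F\le1$,
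$$B=\langle ZR,Z\rangle_F\le\|ZR\|_F\le\|R\|_F.$$
This proves (6).

The ordered eigenvalues $r_j$ of $R$ satisfy $r_j\le\mu_j$. The Cauchy–Schwarz inequality gives
$$A^2\le\sum_j\frac{r_j}{r_j+t}\cdot\sum_jr_j(r_j+t)\le N(t)(Q+tA).\qquad\square$$

### A.2 Proof of Theorem 1

Consider a step from a set with $R_J\ne0$, and write its gain as $\theta u$. The largest gain is at least the $\pi$-average, so (6) gives
$$\theta u\ge\frac{\theta Q+(1-\theta)B^2}{A}\ge\frac{\max\{\theta Q,B^2\}}{A}.$$
Thus $Q\le uA$ and $B^2\le\theta uA$. By (7) with $t=u$, the losses *before* this step satisfy
$$A\le2uN(u),\qquad B\le\sqrt2\,D_\theta(u). \tag{8}$$
If $u\le\lambda/2$, then $B\le\sqrt2D_\theta(\lambda/2)\le\delta$ by (2). Hence each step taken while $B>\delta$ has $u>\lambda/2$.

Fix $t>0$, and consider the steps with $u\in(t/2,t]$. Before the first of them, (8) gives
$$L_\theta\le2\theta tN(t)+t\sqrt{2\theta N(t)}.$$
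Each of them decreases $L_\theta$ by more than $\theta t/2$, and $L_\theta$ is nonnegative and never increases. Their number is therefore at most
$$4\Big(N(t)+\sqrt{N(t)/\theta}\Big)\le\frac4{\log2}\int_{t/2}^t\Big(N(s)+\sqrt{N(s)/\theta}\Big)\frac{ds}s .$$
Summing over $t=2^i\lambda$ with $i\ge0$ gives $k_\theta(\delta)\le6K_\theta(\lambda/2)$. Finally, $N(t/2)\le2N(t)$ implies $K_\theta(\lambda/2)\le2K_\theta(\lambda)$. $\square$

### A.3 Proof of Theorem 3

Consider a step taken while $B>\delta$, and let $\rho$ be the maximum in (1). By (6), and by (7) with $t=B$,
$$\rho\ge\frac{Q+BA}{A^2}\ge\frac1{N(B)}.$$
Put $u=\rho A$. Then $u\ge B>\delta$ and $Q\le uA$, so (7) gives $A\le2uN(u)$. One of the two terms of (1) is at least $\rho/2$. The step therefore satisfies
$$\text{(i) }\ \Delta A\ge\frac u2\qquad\text{or}\qquad\text{(ii) }\ \Delta B\ge\frac B{2N(B)}.$$

Let $t=2^i\delta$ with $i\ge1$.

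- Consider the steps of type (i) with $u\in(t/2,t]$. Before the first, $A\le2tN(t)$, and each decreases $A$ by more than $t/4$. There are at most $8N(t)$ of them.
- Consider the steps of type (ii) with $B\in(t/2,t]$. Before the first, $B\le t$, and each decreases $B$ by at least $t/(4N(t/2))\ge t/(8N(t))$. There are at most $8N(t)$ of them.

Consequently,
$$k_{\rm bal}(\delta)\le16\sum_{i\ge1}N(2^i\delta)\le\frac{16}{\log2}\,\Gamma(\delta)\le24\,\Gamma(\delta).$$

For the second claim, substitute $s=D_\theta(t)$ in $\Gamma(\delta)=\int_\delta^\infty N(s)\,ds/s$. Since $N$ is nonincreasing, $ds/s\le dt/t$. If $s\ge t$, then $N(s)\le N(t)$. If $s<t$, then $N(s)\le tN(t)/s=\sqrt{N(t)/\theta}$. Hence $\Gamma(\delta)\le K_\theta(\lambda)$. $\square$

## B Proof of Theorem 2

### B.1 Prescribing the greedy path

Put $\omega_0=1$ and $\omega_1=\dots=\omega_p=\theta$. For a vector $r=(r_0,\dots,r_p)$ with positive entries, let
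$$G(r)=\frac{\sum_j\omega_jr_j^2}{\sum_jr_j}.$$
A *move* lowers one coordinate $r_j$ by some $\Delta\in(0,r_j)$. Its *value* is $\omega_j\Delta$.

**Lemma 2.** *Let $r^{(0)}\to\dots\to r^{(k)}$ be moves with values $\gamma_1\ge\dots\ge\gamma_k$, and suppose that $\gamma_s>G(r^{(s-1)})$ for all $s$. For every $\varepsilon>0$ there is a layer with a single output on which the $\theta$-greedy method has $B(J_k)\ge r_0^{(k)}$, and whose degree of freedom satisfies*
$$N'(t)\le\sum_j\frac{r_j^{(0)}}{r_j^{(0)}+t}+\frac\varepsilon t\qquad(t>0).$$

*Proof.* Multiply the size of move $s$ by $1-s\zeta$ for a small $\zeta>0$. This preserves the strict inequalities and does not decrease $r_0^{(k)}$. So we may assume $\gamma_1>\dots>\gamma_k$. We construct the nodes as vectors in a Euclidean space of large dimension, which we identify with an empirical $L_2$ space.

**Step 1: main nodes.** Take orthogonal vectors $\psi_0,\dots,\psi_p$ with $\|\psi_j\|^2=r_j^{(0)}$. Let $H$ be the matrix whose rows are all vectors in $\{\pm1\}^{p+1}$, multiplied by $2^{-(p+1)/2}$. Then $H^\top H=I$.

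The main nodes are the entries of $H\psi$, and their outgoing weight vector $z$ is column $0$ of $H$. Thus $\|z\|=1$ and the output is $\psi_0$. The nonzero eigenvalues of their covariance are the $r_j^{(0)}$.

Let $V$ be the span of the selected nodes, and let $\psi_j^\perp$ be the component of $\psi_j$ orthogonal to $V$. The main nodes contribute $\sum_j\omega_j\|\psi_j^\perp\|^2$ to $L_\theta$. Adding a node whose residual is $v\ne0$ decreases this sum by
$$\gamma(v)=\frac{\sum_j\omega_j\langle\psi_j,v\rangle^2}{\|v\|^2}.$$
If the $\psi_j^\perp$ are orthogonal with squared norms $r_j$, the residual $v$ of every main node has $\gamma(v)=G(r)$.

**Step 2: realizing the moves.** We construct orthonormal vectors $h_1,\dots,h_k$ such that, for $V_s=\operatorname{span}(h_1,\dots,h_s)$, the $\psi_j^\perp$ are orthogonal with squared norms $r^{(s)}_j$.

Suppose this holds for $s-1$, and that move $s$ lowers $r_j$ by $\Delta$. Take a unit vector $\xi_s$ orthogonal to all vectors constructed so far, and set
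$$h_s=\frac{\sqrt\Delta}{r_j}\,\psi_j^\perp+\sqrt{1-\Delta/r_j}\;\xi_s .$$
This is a unit vector orthogonal to $V_{s-1}$ and to each $\psi_i$ with $i\ne j$. Also $\langle\psi_j,h_s\rangle=\sqrt\Delta$. The new residual $\psi_j^\perp-\sqrt\Delta\,h_s$ has squared norm $r_j-\Delta$ and is orthogonal to the other residuals. This completes the induction and shows $\gamma(h_s)=\gamma_s$.

**Step 3: fixing the order.** We choose nonzero numbers $c_1,\dots,c_k$ such that
$$\gamma\Big(\sum_{i=s}^{l}c_ih_i\Big)<\gamma_s\qquad(1\le s<l\le k). \tag{9}$$
Let $c_1=1$, and suppose that $c_1,\dots,c_{l-1}$ have been chosen. For $s<l-1$, (9) holds by continuity when $|c_l|$ is small.

For $s=l-1$, put $c=c_l/c_{l-1}$ and $\beta=\sum_j\omega_j\langle\psi_j,h_{l-1}\rangle\langle\psi_j,h_l\rangle$. The left side of (9) is
$$\frac{\gamma_{l-1}+2c\beta+c^2\gamma_l}{1+c^2}.$$
It is less than $\gamma_{l-1}$ if the sign of $c$ is chosen so that $c\beta\le0$.

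Add the decoys $d_l=\sigma\sum_{i\le l}c_ih_i$ for $l=1,\dots,k$, with outgoing weight $0$ and a common scale $\sigma>0$. Suppose that $d_1,\dots,d_{s-1}$ have been selected. Their span is $V_{s-1}$, and the remaining nodes compare as follows.

- The residual of $d_s$ is a multiple of $h_s$, so its $\gamma$-value is $\gamma_s$.
- Every later decoy has a smaller $\gamma$-value, by (9).
- Every main node has $\gamma$-value $G(r^{(s-1)})<\gamma_s$.

The actual gains differ from these values by at most $\sum_l\|d_l\|^2$, and the $\gamma$-values do not depend on $\sigma$. For small $\sigma$, the method therefore selects $d_1,\dots,d_k$ in order, and $B(J_k)=r_0^{(k)}$.

Finally, take $\sigma$ so small that $\sum_l\|d_l\|^2\le\varepsilon$. The map $\Sigma\mapsto\operatorname{Tr}[\Sigma(\Sigma+tI)^{-1}]$ is concave and orthogonally invariant. Replacing the blocks between main nodes and decoys by zero can therefore only increase it. The decoy block then contributes at most $\varepsilon/t$. $\square$

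### B.2 Construction of a long path

**Step 1: scales.** Write $D=D_\theta$ and $\tau_i=4^i\lambda$ for $i\ge0$. By (2), $D(\tau_{i+1})\ge2D(\tau_i)$. Let $I\ge0$ be the largest index with $D(\tau_I)\le T$. Since $D(\tau)^2\le\theta\tau T$, we have
$$\theta\tau_{I+1}>T. \tag{10}$$
For $0\le i\le I$, put
$$y_i=\sqrt{N(\tau_i)/\theta}=\frac{D(\tau_i)}{\theta\tau_i}=\frac{\tau_iN(\tau_i)}{D(\tau_i)}.$$
Then $y_i\ge1/2$. Indeed, (2) gives $N(\tau_i)\ge1/2$ if $\tau_i\le T$, and $\tau_iN(\tau_i)\ge T/2$ otherwise. Set $Y=\sum_{i=0}^Iy_i$.

**Step 2: the spectrum.** Form a multiset $X$ from the eigenvalues of $\Sigma$. Round each $\mu_j\ge\lambda$ down to the nearest $\tau_i$. Replace the other eigenvalues, whose sum we call $S$, by $\lfloor S/\lambda\rfloor$ copies of $\lambda$ and the remainder $S-\lambda\lfloor S/\lambda\rfloor$, if it is positive.

By (10), all elements of $X$ are at most $\tau_I$. Moreover,
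$$\sum_{x\in X}\frac x{x+t}\le N(t)\quad(t>0),\qquad\sum_{x\in X}\min(x,\tau)\ge\frac{\tau N(\tau)}4\quad(\tau\ge\lambda). \tag{11}$$
For the first inequality, the replacement list majorizes the small eigenvalues, and $x/(x+t)$ is increasing and concave. For the second, rounding loses at most a factor $4$, the sum $S$ is preserved, and $\min(\mu,\tau)\ge\tau\mu/(\mu+\tau)$.

Let $P=\sum_{i=0}^I\#\{x\in X:x\ge\tau_i\}$. An eigenvalue $\mu_j\in[\tau_{l-1},\tau_l)$ contributes $l$ to $P$, and at most $\log(1+4^l)\le2l$ to $\Gamma(\lambda)$. The small eigenvalues contribute $\lfloor S/\lambda\rfloor$ to $P$, and at most $S/\lambda$ to $\Gamma(\lambda)$. So $\Gamma(\lambda)\le2P+1$.

Split the integral of $\sqrt{N/\theta}$ at $\tau_{I+1}$. Using (2), (10) and $Y\ge1/2$, we obtain
$$K_\theta(\lambda)\le(2P+1)+Y\log4+2\le2P+8Y. \tag{12}$$

**Step 3: the moves.** Set
$$c_0=160000,\qquad g_i=\tfrac{15}{16}\theta\tau_i,\qquad n_i=\lceil8y_i\rceil\le10y_i.$$
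The initial coordinates $r_1,\dots,r_p$ consist of $c_0$ copies of the pair $(x,x/4)$ for each $x\in X$. The remaining coordinate is
$$r_0=2\delta+\sum_{i=0}^In_ig_i .$$
Run the stages $i=I,I-1,\dots,0$. In stage $i$, with $\tau=\tau_i$:

1. In each pair equal to $(\tau,\tau/4)$, lower $\tau$ to $\tau/16$, and reorder the pair as $(\tau/4,\tau/16)$.
2. Lower $r_0$ by $g_i$, and do this $n_i$ times.

Every move of stage $i$ has value $g_i$, so the values are nonincreasing. By induction, a pair that came from $x$ has larger entry $\min(x,\tau_i)$ at the start of stage $i$. The total number of moves is therefore
$$k=c_0P+\sum_in_i\ge K_\theta(\lambda),$$
by (12). At the end, $r_0=2\delta$.

**Step 4: the condition of Lemma 2.** Throughout stage $i$, a pair that came from $x$ has the form $(w,w/4)$ with $\min(x,\tau)/4\le w\le\tau$. With (11), this gives
$$\sum_{j\ge1}r_j^2\le\frac{17}{20}\,\tau\sum_{j\ge1}r_j,\qquad\sum_{j\ge1}r_j\ge\frac{c_0}{16}\,\tau N(\tau).$$
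Also $n_lg_l\le10D(\tau_l)$ for each $l$, so throughout this stage
$$r_0\le2D(\tau_0)+10\sum_{l\le i}D(\tau_l)\le22D(\tau).$$
Since $D(\tau)^2=\theta\tau^2N(\tau)$, it follows that
$$G(r)\le\theta\tau\Big(\frac{17}{20}+\frac{16\cdot22^2}{c_0}\Big)\le\frac9{10}\,\theta\tau<g_i .$$

Apply Lemma 2 with $\varepsilon=t_0N(t_0)$. The resulting layer has $B(J_k)\ge2\delta$, so $k_\theta(\delta)>k\ge K_\theta(\lambda)$.

Initially $r_0\le22T$, and hence $r_0/(r_0+t)\le22N(t)$ by (2). For $t\ge t_0$ we also have $\varepsilon/t\le N(t)$. Together with (11), this gives $N'(t)\le(2c_0+23)N(t)$ for $t\ge t_0$. $\square$

## C Proofs of Theorem 4 and Corollary 1

### C.1 Proof of Theorem 4

**Upper bounds.** On $\mathcal C_a$ we have $T\lesssim1$ and $N(t)\le\int_0^\infty(1+tx^a)^{-1}dx\lesssim t^{-1/a}$. Thus
$$N(t)\lesssim\nu(t):=\min(t^{-1/a},t^{-1}).$$
Since $\nu(t)\le\nu(\lambda)(\lambda/t)^{1/a}$ for $t\ge\lambda$,
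$$K_\theta(\lambda)\lesssim\nu(\lambda)+\sqrt{\nu(\lambda)/\theta}.$$

Let $\theta>0$ and $h=\min(k,\theta k^2)$. Choose $\lambda$ with $\nu(\lambda)=ch$, where $c=c(a)>0$ is small enough that $12K_\theta(\lambda)\le k$. Theorem 1 gives
$$B(J_k)\le D_\theta(\lambda)\lesssim\min(h^{-a},h^{-1})\sqrt{\theta h}.$$
This is the claimed expression in each of the three ranges.

For $\theta=0$, (6) gives $\Delta B\ge B^2/T$. While $B>0$, each step therefore increases $1/B$ by at least $1/T$, and so $B(J_k)\le T/k$.

For the balanced method, $\Gamma(\delta)\lesssim\delta^{-1/a}$, and Theorem 3 gives $B(J_k)\lesssim k^{-a}$.

**Lower bounds.** Let $\Sigma=(2k)^{-a}I_{2k}$ and $z=(2k)^{-1/2}(1,\dots,1)^\top$. This is a ReLU layer in $\mathcal C_a$, and every $J$ with $|J|\le k$ has $B(J)\ge(2k)^{-a}/2$. This proves the bound for arbitrary methods, and it covers the range $1/(16k)\le\theta\le1/k$.

For $\theta\le1/(16k)$, use (4) with $q\asymp\max(1,\theta k^2)$. For $\theta\ge1/k$, use (5). $\square$

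### C.2 Proof of Corollary 1

The stopping rule gives
$$\|W^{(\ell)}(\tilde\phi_\ell-U_{J^{(\ell)}}\tilde\phi_{\ell,J^{(\ell)}})\|_n\le R_F\sqrt\delta.$$
Both $\eta$ and $W^{(\ell)}$ are 1-Lipschitz. Induction therefore gives $\|\tilde\phi_\ell-\phi_\ell\|_n\le(\ell-2)R_F\sqrt\delta$, and one more step gives the bound on $\|\hat f-f^\sharp\|_n$.

Let $\Sigma_\ell$, $\tilde\Sigma_\ell$ and $E_\ell$ be the covariances of $\phi_\ell$, $\tilde\phi_\ell$ and their difference. Then $\tilde\Sigma_\ell\preceq2\Sigma_\ell+2E_\ell$. By monotonicity and concavity of $\log\det$,
$$\log\det\Big(I+\frac{\tilde\Sigma_\ell}\delta\Big)\le\log\det\Big(I+\frac{2\Sigma_\ell}\delta\Big)+\frac{2\operatorname{Tr}E_\ell}\delta\le2\Gamma_\ell(\delta)+2(\ell-2)^2R_F^2 .$$
Theorem 3 applied to $\tilde\Sigma_\ell$ completes the proof. $\square$

## References

[1] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*, 2016.

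[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18(21):1–38, 2017.

[3] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36(1):64–94, 2008.

[4] A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. In *ICML*, 2020.

[5] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 2025.

[6] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

[7] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

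[8] A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. In *APPROX-RANDOM*, 2006.

[9] M. El Halabi, S. Srinivas, and S. Lacoste-Julien. Data-efficient structured pruning via submodular optimization. In *NeurIPS*, 2022.

[10] A. K. Farahat, A. Ghodsi, and M. S. Kamel. A novel greedy algorithm for Nyström approximation. In *AISTATS*, 2011.

[11] M. Fornace and M. Lindsey. Column and row subset selection using nuclear scores: Algorithms and theory for Nyström approximation, CUR decomposition, and graph Laplacian reduction. arXiv:2407.01698, 2024.

[12] J.-H. Luo, J. Wu, and W. Lin. ThiNet: A filter level pruning method for deep neural network compression. In *ICCV*, 2017.

[13] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68(5), 2022.

[14] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

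[15] T. Suzuki, H. Abe, T. Murata, S. Horiuchi, K. Ito, T. Wachi, S. Hirai, M. Yukishima, and T. Nishimura. Spectral-Pruning: Compressing deep neural network via spectral analysis. arXiv:1808.08558, 2018. Section, equation and figure numbers refer to the version with this title.

[16] S. Tang, D. Alistarh, and Z. Shen. WUSPruner: Second-moment-optimal transforms for structured pruning. arXiv:2610.15394, 2026.

[17] C. Thrash, K. Chen, and S. Kolouri. Output-aware residual stream pruning for large language models. arXiv:2609.35579, 2026.
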